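# The Number of Linear Filters Needed to Approximate Input-Output Maps on a Compact Alphabet

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the uniform approximation of causal time-invariant discrete-time systems by a bank of linear filters followed by a continuous memoryless map, with inputs taking values in a compact set $C\subset\mathbb R^d$ that contains the origin and at least one other point. We ask how the number of filters needed can grow with the memory length $m$. There are two counts, according to whether the bank is fixed in advance or is chosen after finitely many systems and a tolerance are given. We determine all pairs of counts that occur as $C$ varies. The only restrictions are that both are positive, nondecreasing and subadditive in $m$, that both are at most $d$ for $m=1$, and that the second count does not exceed the first. Every such pair occurs for a totally disconnected $C$ of any prescribed Hausdorff dimension in $[0,d]$. As an application, for each $k$ there is a $C$ for which $k$ fixed filters represent every continuous approximately-finite-memory map exactly, while $k-1$ filters cannot approximate a certain doubly-finite Volterra map.

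## 1. INTRODUCTION

Many models of nonlinear systems have the form shown in Figure 1, in which the $h_j$ are linear filters and $N$ is memoryless. Such structures uniformly approximate continuous systems with fading memory [1] or approximately-finite memory [2]. In [3] the inputs take values in an arbitrary compact set $C$ containing the origin, which we call the *alphabet*. It is shown there that a family of maps $h_j$, closed under limiting of memory, yields universal approximation exactly when it separates the input segments of each finite length. A related criterion is in [4].

```
          ┌──► h_1 ──┐
  s ──────┤     ⋮    ├──► N ──►
          └──► h_k ──┘
```
*Figure 1: A filter bank and a memoryless map.*

These criteria do not say how many filters are needed. Two cases are elementary. If $C$ is finite, one filter suffices for every memory length, by positional notation. If $C\subset\mathbb R^d$ has interior points, memory $m$ requires $dm$ filters. Recent constructions for convolutional and state-space networks on full cubes of inputs likewise use widths that grow linearly with the memory or sequence length [5, Theorem 3.1], [6, Section 3.3].

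Here we ask what else can happen. Can a scalar alphabet require exactly seven filters for all large $m$, or about $\sqrt m$ filters? Does it help to choose the filters after the system and the tolerance are known? Theorem 1 answers these questions by listing every possible behavior.

The closest earlier work concerns linear embeddings and patterns in fractal sets. A typical linear map into $\mathbb R^k$ is injective on a compact set whose difference set has Hausdorff dimension less than $k$ [7]; see also [8]. Rates of linear analog compression are related to dimensions in [9], [10]. Hausdorff dimension alone is known not to control injectivity: there are sets of dimension zero with no injective projection (Kan's appendix to [8]), and subsets of the line of dimension zero that contain a similar copy of every finite set [11]. At the other extreme, sets of full dimension can avoid countably many given linear patterns [12], [13], [14].

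These examples concern forcing all linear relations or avoiding countably many. Our problem requires both in one set, with no slack: for every $m$, all banks below a prescribed size must fail and some bank of that size must succeed. The main new step, Lemma 3, shows that subadditivity makes the two demands compatible. Our use of Baire category to construct thin sets follows the general method of [15].

Section 2 contains the definitions, the two theorems and their proofs, and comments on nonlinear and randomly chosen filters.

## 2. COUNTING THE FILTERS

### 2.1. Preliminaries

An *alphabet* is a compact set $C\subset\mathbb R^d$ with $0\in C$ and $C\ne\{0\}$. Let $\mathbb Z_+=\{0,1,\dots\}$, let $S$ be the set of maps $s:\mathbb Z_+\to C$, and put $s(n)=0$ for $n<0$. Vectors are columns. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\dim_H$ for Hausdorff dimension.

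For $m\ge1$, let $\mathcal G_m$ be the set of maps

$$(Gs)(n)=f\big(s(n),\dots,s(n-m+1)\big)$$

with $f:C^m\to\mathbb R$ continuous and $f(0)=0$. If $f$ is a polynomial, $G$ is a *doubly-finite Volterra map*. Let $\mathcal G$ be the set of uniform limits of members of $\bigcup_m\mathcal G_m$. This is the class of causal time-invariant approximately-finite-memory maps that satisfy the continuity condition of [3]. Each $G\in\mathcal G$ has the form

$$(Gs)(n)=f\big(s(n),s(n-1),\dots\big)\tag{1}$$

with $f$ continuous on the compact product space $C^{\mathbb Z_+}$, because the functions of the approximating maps converge uniformly there.

A *bank of $k$ filters* is a map

$$(Ms)(n)=\sum_{j=0}^nH(j)s(n-j),$$

where the $H(j)$ are real $k\times d$ matrices with $\sum_j\|H(j)\|<\infty$. We say that $M$ *serves $G$ within $\epsilon$* if there is a continuous $N:\mathbb R^k\to\mathbb R$ with

$$|(Gs)(n)-N[(Ms)(n)]|<\epsilon,\qquad s\in S,\ n\in\mathbb Z_+ .$$

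We consider two counts.

- $K_m(C)$ is the least $k$ such that a single bank of $k$ filters serves every $G\in\mathcal G_m$ within every $\epsilon>0$.
- $k_m(C)$ is the least $k$ such that, for each finite subset of $\mathcal G_m$ and each $\epsilon>0$, some bank of $k$ filters serves all members of the subset within $\epsilon$.

Since $(Ms)(n)$ stays in a compact set, neither count changes if $N$ is required to be a polynomial, or to belong to any other class that is dense on compact sets.

**Lemma 1:** We have $K_m(C)\le k$ if and only if some $k\times dm$ matrix is injective on $C^m$. We have $k_m(C)\le k$ if and only if for each $\delta>0$ there is a $k\times dm$ matrix $A$ such that

$$x,x'\in C^m,\quad Ax=Ax'\quad\Longrightarrow\quad|x-x'|\le\delta.\tag{2}$$

*Proof:* Suppose $M$ serves within $\delta/2$ the $dm$ maps for which $f$ is a coordinate function. Taking $n=m-1$ shows that $A=[H(0),\dots,H(m-1)]$ satisfies (2). This proves both "only if" statements.

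Conversely, let finitely many functions $f$ and an $\epsilon>0$ be given. Choose $\delta$ so that each $f$ varies by less than $\epsilon/2$ on sets of diameter at most $\delta$, and let $A$ satisfy (2). By compactness, each point of $A(C^m)$ has a neighborhood on whose preimage in $C^m$ each $f$ varies by less than $\epsilon$. A partition of unity gives, for each $f$, a continuous $N$ with $|f(x)-N(Ax)|<\epsilon$ on $C^m$. Take $H(0),\dots,H(m-1)$ to be the blocks of $A$, and $H(j)=0$ for $j\ge m$. An injective $A$ works for all $f$ and $\epsilon$ at once. ∎

A sequence $(c_m)_{m\ge1}$ of positive integers is *admissible* if

$$c_1\le d,\qquad c_m\le c_{m+1},\qquad c_{m+n}\le c_m+c_n\quad\text{for all }m,n .$$

In that case $c_m\le dm$.

### 2.2. The Possible Numbers of Filters

Our main result is this criterion.

**Theorem 1:** Let $(a_m)$ and $(b_m)$ be sequences of positive integers. Then (i) and (ii) are equivalent.

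(i) There is an alphabet $C\subset\mathbb R^d$ with $k_m(C)=a_m$ and $K_m(C)=b_m$ for all $m$.

(ii) Both sequences are admissible, and $a_m\le b_m$ for all $m$.

If (ii) holds and $\sigma\in[0,d]$, then $C$ can be chosen totally disconnected with $\dim_HC=\sigma$. For this $C$ and each $m$, there are a doubly-finite Volterra map $G\in\mathcal G_m$ and an $\epsilon>0$ such that no bank of fewer than $a_m$ filters serves $G$ within $\epsilon$.

For example, with $d=1$ both counts can equal $\lceil\sqrt m\,\rceil$, or $\lceil\log_2(m+1)\rceil$, or $\min(m,7)$. One can also have $k_m(C)=1$ and $K_m(C)=m$ for all $m$.

The proof uses three further lemmas. From now on $T$ denotes the Cantor set. Recall that every nonempty compact metric space is a continuous image of $T$.

**Lemma 2:** For $l=1,\dots,r$, let $T_l$ be a nonempty clopen subset of $T$, let $X_l$ be the Banach space of continuous maps from $T_l$ to a Euclidean space, and let $g_l\in X_l$. Suppose $g_1$ vanishes nowhere, and let $Y\subset\mathbb R$ be compact and nowhere dense. Then the set of $(u_1,\dots,u_r)\in\prod_lX_l$ such that

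$$\sum_{l=1}^r\langle g_l(t_l),u_l(t_l)\rangle\notin Y\quad\text{for all }t_1\in T_1,\dots,t_r\in T_r\tag{3}$$

is open and dense.

*Proof:* Openness follows from compactness. For density, we first perturb each $u_l$ so that $\langle g_l,u_l\rangle$ takes only countably many values.

Drop the index $l$ and fix $\eta>0$. Partition the open set $\{g\ne0\}$ into countably many clopen sets $T^1,T^2,\dots$. On $T^j$ choose a continuous function $\phi_j$ with finitely many values such that

$$|\phi_j-\langle g,u\rangle|<\eta2^{-j}\min_{T^j}\|g\| .$$

On $T^j$ add $(\phi_j-\langle g,u\rangle)g/\|g\|^2$ to $u$. These corrections, extended by zero, form a uniformly convergent series of continuous maps whose sum has norm at most $\eta$. The new $\langle g,u\rangle$ equals $\phi_j$ on $T^j$ and is zero where $g=0$.

After this is done for every $l$, the sums in (3) form a countable set $Z$. The set $Y-Z$ is meager, so there are arbitrarily small $c\notin Y-Z$. Adding $cg_1/\|g_1\|^2$ to $u_1$ gives (3). ∎

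For $v=(v_1,\dots,v_m)\in(\mathbb R^d)^m$ and $U\subset\{1,\dots,m\}$, let $v_U$ list the $v_i$ with $i\in U$ in increasing order of $i$. A *test of length $\ell\ge1$* is a real matrix $\Lambda$ with $d\ell$ columns. We say that $v$ *passes* $\Lambda$ if $\Lambda v_U\ne0$ for every $\ell$-element set $U$ such that $v_i\ne0$ for all $i\in U$. Inserting zero entries $v_i$ does not affect this property.

**Lemma 3:** Let $(c_m)$ be admissible. Suppose countably many tests are given, and each test of length $\ell$ has rank at least $c_\ell$. Then for every $m$ there is a compact set $\Sigma_m\subset(\mathbb R^d)^m\setminus\{0\}$ that meets every linear subspace of codimension less than $c_m$, and whose members pass all the tests.

*Proof:* We may add the identity matrices to the tests. We use induction on $m$. Let $\Gamma$ be the set of subspaces of $(\mathbb R^d)^m$ of codimension $c_m-1$. It is enough to meet every member of $\Gamma$. The set $\Gamma$ is compact in the metric $\|\Pi_V-\Pi_{V'}\|$, where $\Pi_V$ is the orthogonal projection onto $V$.

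Let $\Sigma'$ consist of the vectors in $(\mathbb R^d)^m$ obtained from members of $\Sigma_1,\dots,\Sigma_{m-1}$ by inserting zero entries. It is empty if $m=1$. It is compact and omits $0$, and its members pass all the tests. Let $\Gamma'$ be the closed set of those $V\in\Gamma$ that meet $\Sigma'$.

*Step 1.* We claim that if $V\in\Gamma\setminus\Gamma'$, $\Lambda$ is a test of length $\ell$, and $U$ has $\ell$ elements, then $v\mapsto\Lambda v_U$ does not vanish identically on $V$.

Suppose instead that $V$ lies in the kernel $E$ of this map. Since $E$ has codimension at least $c_\ell$ and $V$ has codimension $c_m-1$, we have $\ell<m$. The codimension of $V$ in $E$ is at most

$$c_m-1-c_\ell<c_{m-\ell},$$

by subadditivity. The subspace $W=\{v:v_U=0\}$ lies in $E$, so $V\cap W$ has codimension less than $c_{m-\ell}$ in $W$. By the induction hypothesis, $V$ meets the copy of $\Sigma_{m-\ell}$ in $W$. Thus $V\in\Gamma'$, a contradiction.

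*Step 2.* Let $\Gamma_0$ be a nonempty compact subset of $\Gamma\setminus\Gamma'$, and let $t\mapsto V(t)$ map $T$ continuously onto $\Gamma_0$. For a continuous $u:T\to\mathbb R^{dm}$, put $v(t)=\Pi_{V(t)}u(t)$.

Fix a test $\Lambda$, a set $U$ of the corresponding size, and $t_0\in T$. By Step 1, some component $\langle\lambda,\cdot\rangle$ of $v\mapsto\Lambda v_U$ has $\Pi_{V(t)}\lambda\ne0$ on a clopen neighborhood of $t_0$. By Lemma 2 with $r=1$ and $Y=\{0\}$, an open dense set of maps $u$ satisfies $\langle\lambda,v(t)\rangle\ne0$ throughout that neighborhood.

Finitely many such neighborhoods cover $T$, and there are countably many pairs $(\Lambda,U)$. By Baire's theorem, a dense set of maps $u$ satisfies $\Lambda v(t)_U\ne0$ for all $\Lambda$, $U$ and $t$. For such a $u$, the set $v(T)$ is compact, omits $0$, meets every $V\in\Gamma_0$, and consists of vectors that pass all the tests. If $\Gamma'$ is empty, take $\Gamma_0=\Gamma$ and $\Sigma_m=v(T)$.

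*Step 3.* Suppose $\Gamma'$ is not empty, and let $R=\max\{\|v\|:v\in\Sigma'\}$. Consider $V_0\in\Gamma$ at distance $\rho>0$ from $\Gamma'$, and let $\Gamma_0$ be the closed ball of radius $\rho/2$ about $V_0$. Choose a nearest $V'\in\Gamma'$ and a vector $v'\in V'\cap\Sigma'$. Then

$$\|\Pi_Vv'-v'\|\le3\rho R/2,\qquad V\in\Gamma_0 .$$

In Step 2 take $u$ within $\rho R/2$ of the constant $v'$. The resulting set $v(T)$ lies within $2\rho R$ of $\Sigma'$.

For each $j\ge0$, cover the compact set

$$\{V\in\Gamma:2^{-j-1}\le\operatorname{dist}(V,\Gamma')\le2^{-j}\}$$

by finitely many such balls centered in it. Let $\Sigma_m$ be the union of $\Sigma'$ and all the corresponding sets $v(T)$. Every neighborhood of $\Sigma'$ contains all but finitely many of these sets. Hence $\Sigma_m$ is compact, and it has the other required properties by construction. ∎

The next lemma is needed only to prescribe the dimension. It is a variant of the results in [12]–[14], and the idea of restricting to shifted periodic sets comes from there.

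**Lemma 4:** Let $\sigma\in[0,d]$, and let $\Psi$ be a countable family of nonzero linear functionals $\psi:(\mathbb R^d)^q\to\mathbb R$, where $q\ge1$ depends on $\psi$. There is a nonempty compact $F\subset\mathbb R^d$ with $\dim_HF=\sigma$ such that $\psi(x_1,\dots,x_q)$ is irrational whenever $\psi\in\Psi$ and $x_1,\dots,x_q$ are distinct points of $F$.

*Proof:* Enumerate all lists $(\psi,R_1,\dots,R_q,\rho)$ in which $\psi\in\Psi$, the $R_i$ are pairwise disjoint closed cubes with rational vertices, and $\rho$ is rational. We construct bounded nonnegative densities $\phi_n$, starting with the indicator $\phi_0$ of the unit cube.

For the $n$th list, write $\psi=\sum_i\psi_i(x_i)$ and choose $i_0$ with $\psi_{i_0}\ne0$. For $\eta>0$, put $e_{i_0}=\rho+\eta/2$ and $e_i=0$ for $i\ne i_0$. On each $R_i$ with $\psi_i\ne0$, let $w_\eta(x)=2q$ if $\psi_i(x)$ is within $\eta/(4q)$ of $e_i+\eta\mathbb Z$, and let $w_\eta(x)=0$ otherwise. Elsewhere let $w_\eta=1$.

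As $\eta\to0$, both $w_\eta(x)$ and $w_\eta(x)w_\eta(y)$ tend to $1$ in the weak-star topology of $L^\infty$. Therefore the mass of $w_\eta\phi_{n-1}$ tends to that of $\phi_{n-1}$. The same holds for each energy

$$I_\theta(\phi)=\iint\phi(x)\phi(y)\|x-y\|^{-\theta}\,dx\,dy,\qquad0<\theta<d,$$

because the integrand for $\phi_{n-1}$ is integrable. Put $\phi_n=w_\eta\phi_{n-1}$, with $\eta$ so small that the mass and the energies $I_{d-1/j}$, $2\le j\le n$, each change by less than $2^{-n-1}$.

A subsequence of the measures $\phi_n\,dx$ converges weakly to a nonzero measure. By lower semicontinuity, all its energies $I_{d-1/j}$ are finite. Its support $F_0$ therefore has dimension $d$ [16, Chapter 8]. Also, $F_0$ lies in the support of every $\phi_n$.

Given $\psi\in\Psi$, a rational $\rho$, and distinct $x_1,\dots,x_q\in F_0$, some list with this $\psi$ and $\rho$ has each $x_i$ in the interior of $R_i$. For the $\eta$ used at that step, $\psi(x_1,\dots,x_q)$ is within $\eta/4$ of $\rho+\eta/2+\eta\mathbb Z$, and so differs from $\rho$. Finally, a compact set of dimension $d$ has nonempty compact subsets of every dimension in $[0,d]$ [16, Chapter 8]. ∎

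**Proof of Theorem 1:** Assume (i). Clearly $k_m(C)\le K_m(C)$ and $K_1(C)\le d$. Both counts are nondecreasing because $\mathcal G_m\subset\mathcal G_{m+1}$. Subadditivity follows from Lemma 1 by forming block-diagonal matrices. Thus (ii) holds.

Now assume (ii). We choose the filters first and then construct an alphabet for them.

*Step 1: The matrices.* For each $m$, choose a $b_m\times dm$ matrix $B_m$. For each $m,n\ge1$, choose an $a_m\times dm$ matrix $A_{m,n}$. In each matrix the entries are to be algebraically independent over $\mathbb Q$. The first row $(\lambda_1,\dots,\lambda_{dm})$ of $A_{m,n}$ is also to satisfy

$$\lambda_i>0,\qquad\lambda_{i+1}<\lambda_i/(n+2).\tag{4}$$

Let $B=[B^1,\dots,B^m]$ be any of these matrices, divided into blocks of $d$ columns, and let $\kappa$ be its number of rows. A test *derived from $B$* is a matrix

$$\Big[\sum_{j\in J_1}\pm B^j,\ \dots,\ \sum_{j\in J_\ell}\pm B^j\Big],$$

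where $J_1,\dots,J_\ell$ are disjoint nonempty subsets of $\{1,\dots,m\}$ and the signs are arbitrary. Its entries are algebraically independent, so its rank is $\min(\kappa,d\ell)$. Since $\ell\le m$ and the sequences are admissible, this rank is at least $b_\ell$ if $B=B_m$, and at least $a_\ell$ in every case.

Call a nonzero vector $v$ *$n$-balanced* if each of its nonzero scalar coordinates has modulus at least $|v|/n$. Such a vector passes every test $\Lambda$ derived from any $A_{m,n}$. Indeed, the first component of $\Lambda v_U$ is $\sum_i\lambda_i\zeta_i$, where each $\zeta_i$ is zero or plus or minus a coordinate of $v$, and not all are zero. If $\zeta_i$ is the first nonzero one, its term has modulus at least $\lambda_i|v|/n$. By (4), the later terms total at most $\lambda_i|v|/(n+1)$.

*Step 2: A family of alphabets.* Apply Lemma 3 twice:

- with $(a_m)$ and all the derived tests, to obtain sets $P_m$;
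- with $(b_m)$ and the tests derived from the matrices $B_m$, to obtain sets $Q_m$.

Let $Q_{m,n}$ be the compact set of $n$-balanced members of $Q_m$. Then $Q_m=\bigcup_nQ_{m,n}$.

List the $P_m$ and the nonempty $Q_{m,n}$ as $\Sigma^1,\Sigma^2,\dots$, with $\Sigma^\nu\subset(\mathbb R^d)^{m(\nu)}$. Choose positive numbers $r_\nu\to0$ such that $r_\nu\le1/n$ when the $\nu$th item is $Q_{m,n}$. Choose continuous surjections $v^\nu:T\to\Sigma^\nu$.

For a continuous map

$$u^\nu=(y^\nu_1,\dots,y^\nu_{m(\nu)},\tau^\nu):T\to(\mathbb R^d)^{m(\nu)}\times\mathbb R,$$

put

$$z^\nu_i(t)=y^\nu_i(t)+\tau^\nu(t)\,v^\nu_i(t).\tag{5}$$

Let $O_\nu$ be the set of $u^\nu$ for which $\tau^\nu>0$, $|y^\nu_i|<r_\nu$ and $|z^\nu_i|<r_\nu$ on $T$, for all $i$. It is a nonempty bounded open subset of a Banach space. Hence $O=\prod_\nu O_\nu$ is completely metrizable.

Let $\Psi$ consist of the coordinate functionals on $\mathbb R^d$ and the components of all maps $(x_1,\dots,x_q)\mapsto\sum_i\gamma_ix_i$ in which the $\gamma_i$ are nonzero combinations, with coefficients in $\{0,\pm1\}$, of the blocks of one of our matrices. These functionals are nonzero by algebraic independence. Take $F$ from Lemma 4. For $u\in O$ define

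$$C=\{0\}\cup F\cup\bigcup_{\nu,i}\big(y^\nu_i(T)\cup z^\nu_i(T)\big).$$

Since $r_\nu\to0$, this is an alphabet.

*Step 3: Lower bounds.* Let $A$ have $dm$ columns and fewer than $a_m$ rows, and let $\nu$ be the index of $P_m$. The kernel of $A$ contains some $v^\nu(t)$. By (5), the points $(y^\nu_i(t))_i$ and $(z^\nu_i(t))_i$ of $C^m$ have the same image under $A$. Their distance is at least

$$\delta_m=\min_T\tau^\nu\cdot\min_{v\in P_m}|v|>0,\tag{6}$$

which does not depend on $A$. So $k_m(C)\ge a_m$.

If $A$ has fewer than $b_m$ rows, its kernel meets some $Q_{m,n}$, and in the same way $A$ is not injective on $C^m$. So $K_m(C)\ge b_m$. Both bounds hold for every $u\in O$.

*Step 4: Reduction of the upper bounds to a claim.* Let $B=[B^1,\dots,B^m]$ be one of our matrices. Call $\nu$ *good for $B$* if every member of $\Sigma^\nu$ passes every test derived from $B$. Every $\nu$ is good for $B_m$. By Step 1, if $\nu$ is not good for $A_{m,n}$, then the $\nu$th item is some $Q_{m',n'}$ with $n'>n$, and so $r_\nu<1/n$.

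We describe points of $C$ by *names*, which do not depend on $u$. The names are the symbol $0$, the points of $F$, the symbols $y^\nu_i(t)$, and those symbols $z^\nu_i(t)$ for which $v^\nu_i(t)\ne0$. Given $u$, each name has a value in $C$. By (5), every point of $C$ is the value of at least one name.

A *scheme* for $B$ is a list of pairs of names $(p_j,p'_j)$, $j=1,\dots,m$. Its *value* is $\sum_jB^j(p_j-p'_j)$, with the names replaced by their values. A name is *active* if it occurs in a pair with $p_j\ne p'_j$. The scheme is *essential* if some active name is a point of $F$ or has an index $\nu$ that is good for $B$.

**Claim.** For a residual set of $u\in O$, every essential scheme has nonzero value.

Assume the claim, take such a $u$, and choose one name for each point of $C$, using the symbol $0$ for the origin. Two distinct points of $C^m$ then give an essential scheme for $B_m$. Hence $B_m$ is injective on $C^m$.

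If $x,x'\in C^m$ and $|x-x'|>2/n$, some active name has a value of norm greater than $1/n$. The scheme is then essential for $A_{m,n}$, so $A_{m,n}x\ne A_{m,n}x'$. Lemma 1 gives $K_m(C)\le b_m$ and $k_m(C)\le a_m$.

*Step 5: Proof of the claim.* Consider an essential scheme, and ignore the pairs with $p_j=p'_j$. Let $f_1,\dots,f_q$ be the distinct points of $F$ among its active names. Let $(\nu_1,t_1),\dots,(\nu_r,t_r)$ be the distinct pairs $(\nu,t)$ that occur in its active names. We regard the $f_i$ and $t_l$ as *parameters*, and all the other data, including $B$ and the $\nu_l$, as the *type* of the scheme.

There are countably many types. For each type, the parameters range over a subset of the separable metric space $F^q\times T^r$. By the Lindelöf property, it suffices to show that each parameter point has a neighborhood on which the value is nonzero for an open dense set of $u$.

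By (5), the value has the form

$$\sum_{i=1}^q\gamma_if_i+\sum_{l=1}^rL_l(t_l)\,u^{\nu_l}(t_l),\tag{7}$$

where

$$L_l(t)(y,\tau)=\sum_i(\alpha_i+\beta_i)y_i+\tau\sum_i\alpha_iv^{\nu_l}_i(t).$$

Here $\alpha_i$ and $\beta_i$ are the matrix coefficients of the names $z^{\nu_l}_i(t_l)$ and $y^{\nu_l}_i(t_l)$, taken as zero for names that do not occur. The coefficient of any active name is a nonzero combination of the $B^j$ with coefficients in $\{0,\pm1\}$.

We first show that

$$L_l(t_l)\ne0\quad\text{if $\nu_l$ is good for $B$.}\tag{8}$$

This is clear if some $\alpha_i+\beta_i\ne0$, so suppose all these sums vanish. Let $D_i$ be the set of the two symbols $y^{\nu_l}_i(t_l)$ and $z^{\nu_l}_i(t_l)$. Then

$$\alpha_i+\beta_i=\sum_j\big(\mathbf 1[p_j\in D_i]-\mathbf 1[p'_j\in D_i]\big)B^j .$$

The $B^j$ are linearly independent over $\mathbb Q$. So each set $\{p_j,p'_j\}$ with $p_j\ne p'_j$ either equals $D_i$ or is disjoint from it.

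Let $J_i$ be the set of $j$ for which it equals $D_i$, and let $U=\{i:J_i\ne\emptyset\}$. The $J_i$ are disjoint, and $\alpha_i=\sum_{j\in J_i}\pm B^j$. The set $U$ is nonempty because $(\nu_l,t_l)$ occurs in an active name. For $i\in U$ the symbol $z^{\nu_l}_i(t_l)$ is a name, so $v^{\nu_l}_i(t_l)\ne0$. The coefficient of $\tau$ in $L_l(t_l)$ is therefore $\Lambda\,v^{\nu_l}(t_l)_U$ for a test $\Lambda$ derived from $B$. It is nonzero because $\nu_l$ is good. This proves (8).

There are now two cases at the given parameter point.

*Case 1: some $L_l(t_l)$ is nonzero,* say for $l=1$. Choose a row in which $L_1(t_1)$ is nonzero, and let $g_l(t)$ be that row of $L_l(t)$. Choose clopen neighborhoods $T_l$ of the $t_l$, disjoint whenever the indices $\nu_l$ coincide, such that $g_1$ does not vanish on $T_1$. Choose disjoint compact neighborhoods $F_i$ of the $f_i$ in $F$.

Let $Y$ be the set of values of the chosen component of $-\sum_i\gamma_ix_i$, with $x_i\in F_i$. If $q=0$, then $Y=\{0\}$. Otherwise $Y$ is compact and, by the choice of $F$, contains no rational number. In either event $Y$ is nowhere dense. The restrictions of the $u^{\nu_l}$ to the $T_l$ can be perturbed independently. By Lemma 2, (7) is nonzero on $\prod F_i\times\prod T_l$ for an open dense set of $u$.

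*Case 2: every $L_l(t_l)$ is zero.* This includes the case $r=0$. By (8), no $\nu_l$ is good. Since the scheme is essential, $q\ge1$, and so $\sum_i\gamma_if_i\ne0$ by the choice of $F$. The $L_l$ are continuous and the $O_\nu$ are bounded. Hence there is a neighborhood of the parameter point on which (7) is nonzero for every $u\in O$.

This proves the claim.

*Step 6: The remaining assertions.* Fix $\nu$, $i$ and a positive integer $j$. Consider the set of $u$ for which $y^\nu_i(T)$ has a finite open cover whose diameters $\rho_e$ satisfy $\sum_e\rho_e^{1/j}<1/j$. This set is open. It is dense because $y^\nu_i$ can be approximated by continuous maps with finitely many values. The same is true for $z^\nu_i(T)$, since by (5) any small change in $z^\nu_i$ can be produced by changing $y^\nu_i$.

By Baire's theorem, we can choose $u$ so that the conclusion of the claim holds and all the sets $y^\nu_i(T)$ and $z^\nu_i(T)$ have Hausdorff dimension zero. Then $\dim_HC=\dim_HF=\sigma$. Each coordinate projection of $C$ is a countable union of nowhere dense sets, and so contains no interval. Thus $C$ is totally disconnected.

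It follows that there is a continuous injection $f_0:C^m\to\mathbb R$. By compactness, there is an $\epsilon>0$ such that $|f_0(x)-f_0(x')|\ge4\epsilon$ whenever $|x-x'|\ge\delta_m$, with $\delta_m$ as in (6). Approximate $f_0$ within $\epsilon$ by a polynomial, and subtract the constant term to obtain $f$. Then $|f(x)-f(x')|\ge2\epsilon$ for all such pairs.

By Step 3, a bank of fewer than $a_m$ filters has the same output at time $m-1$ for the two members of some such pair. So it cannot serve the Volterra map defined by $f$ within $\epsilon$. ∎

As a consequence of the construction, the exact number of filters needed for the whole class $\mathcal G$ can be any positive integer, even for scalar inputs.

**Theorem 2:** Let $k\ge1$ and $\sigma\in[0,d]$. There is a totally disconnected alphabet $C\subset\mathbb R^d$ with $\dim_HC=\sigma$ that has the following two properties.

(i) There is a bank $M$ of $k$ filters such that each $G\in\mathcal G$ satisfies $(Gs)(n)=N[(Ms)(n)]$ for all $s$ and $n$, with a continuous $N$ depending on $G$.

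(ii) There are a doubly-finite Volterra map $G$ and an $\epsilon>0$ such that no bank of fewer than $k$ filters serves $G$ within $\epsilon$.

*Proof:* Use the construction above with $a_m=b_m=\min(m,k)$. Part (ii) is the last assertion of Theorem 1 for $m=k$.

For (i), choose $k\times d$ matrices $B^1,B^2,\dots$ that tend to zero and whose entries, taken together, are algebraically independent. In Step 1 take $B_m=[B^1,\dots,B^m]$ for $m\ge k$. Since $0\in C$, any finite selection of distinct blocks is injective on the corresponding power of $C$.

We select distinct blocks $H(0),H(1),\dots$ recursively. Once $H(0),\dots,H(n)$ are chosen, compactness gives an $\eta_n>0$ such that, for $x_j,x'_j\in C$,

$$\max_{j\le n}|x_j-x'_j|\ge\frac1{n+1}\quad\Longrightarrow\quad\Big|\sum_{j\le n}H(j)(x_j-x'_j)\Big|\ge\eta_n .$$

For $j\ge1$, choose $H(j)$ so small that $\|H(j)\|\le2^{-j}$ and

$$|H(j)(c-c')|<2^{-j}\min_{n<j}\eta_n,\qquad c,c'\in C .$$

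If $x\ne x'$ in $C^{\mathbb Z_+}$, the hypothesis of the implication holds for some $n$, and the terms with $j>n$ total less than $\eta_n$. Thus $\Phi(x)=\sum_jH(j)x_j$ is a continuous injection of the compact space $C^{\mathbb Z_+}$ into $\mathbb R^k$. For $f$ as in (1), let $N$ be a continuous extension of $f\circ\Phi^{-1}$ to $\mathbb R^k$. ∎

### 2.3. Comments

It is remarked in [3] that simple nonlinear $h_j$ can lower the complexity of the structure. For the alphabets constructed above, one memoryless map placed before one linear filter is always enough. To see this, take the alphabet and filter of Theorem 2 with $d=k=\sigma=1$. That alphabet contains a Cantor set, so any totally disconnected alphabet $C$ embeds in it by a continuous map $\phi$. Filtering $\phi(s(n))-\phi(0)$ is injective on $C^{\mathbb Z_+}$, and so represents every $G\in\mathcal G$. The growth described by Theorem 1 is thus due entirely to the linearity of the $h_j$.

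Intermediate growth cannot be seen by choosing the filters at random, as follows from known results. If $\dim_HC^m=0$ for all $m$, then each $(C-C)^m$ has dimension zero, and the covering argument used in [8] shows that almost every single row is injective on $C^m$. Otherwise $\dim_HC^m$ grows linearly, because Hausdorff dimension is superadditive on products. By the slicing theorem [16, Chapter 10], almost every linear map into $\mathbb R^k$ with $k<\dim_HC^m$ has fibers of positive dimension in $C^m$. So randomly chosen banks need either one filter or linearly many.

The usual Cantor sets also need linearly many filters, however these are chosen. Suppose $C$ is the disjoint union of $q\ge2$ translates of $\lambda C$, where $0<\lambda<1$. Let $A$ satisfy (2) with $\delta$ smaller than the distances between these pieces. Then $A(C^m)$ is the disjoint union of $q^m$ translates of $\lambda A(C^m)$, and so has dimension $m\dim_HC$. Hence $k_m(C)\ge m\dim_HC$. Theorem 1 shows that no such inequality holds for general alphabets.

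Our results count filters only. The alphabets are obtained by a category argument and are not explicit, and we make no claim about the sensitivity of $N$ to noise. We have also not determined whether, for every alphabet, boundedness of $K_m(C)$ implies that a single finite bank works for all of $\mathcal G$.
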